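# Controlled Linear Programming Is Complete for Local Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem (CLPP) of Björklund, Svensson, and Vorobyov, a controller keeps one monotone linear constraint for each controlled variable and tries to make the optimum of the resulting linear program large. The problem was proposed as a generalization of infinite games that is still suited to local search. We show that finding an admissible strategy that no single switch improves is *PLS-complete*. This holds for discounted systems with *one* additional constraint $x\le 2y$. It also holds for Longest-Shortest Paths systems in which 96 constraints have coefficient 2.

Under the promise that every local maximum is global, both classes are complete for the local search problems with a unique solution. In particular, the P-matrix Linear Complementarity Problem reduces to them. They have no polynomial algorithm, even under this promise, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

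*Stable* strategies, those without attractive switches, are easier to find. For any rational CLPP with a given admissible strategy, we reduce the search for a stable or unbounded strategy to Tarski's fixed point problem, which is known to be solvable in quasipolynomial time. Such an instance can therefore be optimized in quasipolynomial time whenever stability implies optimality. Switching cannot achieve this bound: on some of these instances, every sequence of attractive switches from the given strategy to the optimum, discrete or interior-point, is exponentially long.

## Contents

1. Introduction
2. Strategies, Switches, and Local Maxima
3. Folding
4. Local Search Is PLS-Complete
5. When Every Local Maximum Is Global
6. When Stability Implies Optimality
7. Conclusions

## 1 Introduction

Strategy improvement treats a game as a local search problem. One fixes a strategy, evaluates it by solving an easy optimization problem, and moves to a better strategy nearby. Björklund, Svensson, and Vorobyov [5] asked how far this method reaches, and introduced the *Controlled Linear Programming Problem* (CLPP) as a general setting for it. Each constraint bounds a variable from above by an affine function with nonnegative coefficients. A strategy keeps one constraint per controlled variable, and its value is the largest sum of the variables that the remaining constraints allow.

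Parity, mean payoff, discounted, and simple stochastic games all fit this description. In a discounted game, one can tell whether a switch helps by looking at the current solution. In a general CLPP one cannot, as a small example shows.

**Two Kinds of Switches.** Let the controller choose between $t\le0$ and $t\le y$, and let $y\le 2t-1$ and $y\le5$ be compulsory. The first choice gives $t=0$, $y=-1$. At this point $t\le y$ looks worse than $t\le0$, so the switch is not *attractive*, and the strategy is *stable*. The switch is nevertheless *profitable*, since it leads to $t=y=5$. We call a strategy a *local maximum* if it has no profitable single switch.

The report [5] opens by asking how quickly local maxima can be found, and when they are global. Its list of open problems includes lower bounds under complexity assumptions and the power of interior-point switches. It also suggests that the CLPP should be complete, in some sense, among problems of its kind. Polynomial algorithms have now been announced for the games themselves (see [16] and the account in [1]). These algorithms use nonexpansiveness and do not apply to the general CLPP.

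Our main result is that finding a local maximum of a CLPP is complete for PLS, the class of all polynomial local search problems [14] (Theorem 4.1). Hardness extends to every neighborhood that contains the single switches. Very little has to be added to a game to obtain it: one undiscounted constraint suffices.

Guaranteeing that local maxima are global does not make the problem easy. With this promise the CLPP is equivalent to local search with a unique solution (Theorem 5.1). This is a precise completeness statement for instances whose optimum has a short certificate, and it gives a superpolynomial lower bound under cryptographic assumptions (Corollary 5.2).

The stronger guarantee that *stable* strategies are optimal does help. Starting from an admissible strategy, a stable or unbounded strategy of any rational CLPP can be found in quasipolynomial time (Corollary 6.3). The algorithm does not proceed by switches, and it could not. Every policy that makes attractive switches, pure or mixed, needs exponentially many steps on some instances with this guarantee (Theorem 6.1).

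**Monotone Systems.** Gawlitza and Seidl [13] compute least solutions of equations built from minimum, maximum, addition, and positive scaling, by strategy iteration. Bodirsky and Mamino [6] place translation-invariant max-closed constraints in NP ∩ coNP. Chatterjee, Luo, Saona, and Svoboda [7] prove NP-completeness of a decision problem for min-max equations with nonnegative coefficients. These results do not address local maxima. Exponential lower bounds are known for particular improvement policies in games, starting with Friedmann [11], and for a strategy iteration on richer systems described by arithmetic formulas [12].

**Tarski Fixed Points.** Finding a fixed point of a monotone map on a grid is in PLS ∩ PPAD [9]. It requires superpolynomially many queries [8], is not polynomial under cryptographic assumptions [2], and is solvable in quasipolynomial time [20]. We use the last result as a black box. A fixed point of the operator of a CLPP need not come from a stable strategy, so a reduction is needed to apply it.

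**Novelty.** Three ideas in our hardness proof are borrowed. Repeated folding produces exponentially many linear pieces from few gates [21]. Negation is available to a monotone circuit when its inputs have a known sum [3, 17]. Copies of a circuit can take turns computing the next solution [15, 18].

The obstacle specific to the CLPP is that a profitable single switch never decreases *any* variable (Lemma 2.1). The values of the variables therefore cannot be erased and rewritten. Our new device writes the next solution into the *strategy*. Stability forces the choices in an idle part of the system to be those needed at the next solution, and a single switch then activates that part.

## 2 Strategies, Switches, and Local Maxima

In this section we recall the definitions of [5] and describe the form of the systems that we construct.

### 2.1 Terminology and Notation

A CLPP instance $S$ has $d$ variables, some of them *controlled*. Every variable $x_i$ has at least one constraint $x_i\le p(x)+w$, where $p$ is a linear form with nonnegative coefficients. All data are rational, and $L$ is the binary length of the instance. A constraint is *discounted* if the coefficients of $p$ add up to less than 1.

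A *strategy* $\sigma$ keeps one constraint of each controlled variable and all constraints of the other variables. The resulting system is $S(\sigma)$. The strategy is *admissible* if $S(\sigma)$ is feasible. Its *value* is $\sup\{\mathbf 1^Tx\mid S(\sigma)\}$, and it is *unbounded* if the value is $+\infty$. A strategy of largest value is *optimal*.

Let $F_\sigma(x)_i$ be the least right-hand side for $x_i$ in $S(\sigma)$, so that $S(\sigma)$ reads $x\le F_\sigma(x)$. Put $F=\max_\sigma F_\sigma$, coordinatewise. These maps are monotone, and for every $x$ some $\sigma$ satisfies $F_\sigma(x)=F(x)$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

### 2.2 Attractive and Profitable Switches

**Lemma 2.1** *Let $\sigma$ and $\sigma'$ have finite values.*

1. *$S(\sigma)$ has a greatest solution $x^\sigma$, and $F_\sigma(x^\sigma)=x^\sigma$.*
2. *If $\sigma$ and $\sigma'$ differ in one variable, then $x^\sigma\le x^{\sigma'}$ or $x^{\sigma'}\le x^\sigma$.*
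3. *If $\sigma$ is optimal, then $x^{\sigma'}\le x^\sigma$.*

**Proof.** Let $x^\sigma$ maximize $\mathbf 1^Tx$ over $S(\sigma)$. By monotonicity, $F_\sigma(x^\sigma)$ is a solution, and so is $x\vee x^\sigma$ for every solution $x$. Both dominate $x^\sigma$, hence equal it. This proves 1.

For 2, let $x_i$ be the switched variable, and suppose $x_i^\sigma\le x_i^{\sigma'}$. Then $x^\sigma\vee x^{\sigma'}$ solves $S(\sigma')$, so $x^\sigma\le x^{\sigma'}$.

For 3, the vector $x=x^\sigma\vee x^{\sigma'}$ satisfies $x\le F(x)$. It is therefore feasible for some strategy, and optimality gives $x=x^\sigma$. □

A *switch* changes the constraint kept for a controlled variable. It is *profitable* if it increases the value. It is *attractive* if the new right-hand side is larger than the old one at $x^\sigma$. After any nonempty combination of attractive switches, $x^\sigma$ remains feasible and a switched variable can be increased. Thus attractive switches are profitable [5, Theorem 2.4].

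**Definition 2.2** *A strategy of finite value is* stable *if it has no attractive switch, that is, if $F(x^\sigma)=x^\sigma$. An admissible strategy is a* local maximum *if it has no profitable single switch.*

Every local maximum of finite value is stable.

### 2.3 Networks as CLPPs

A *network* with input $t$ is a sequence of *wires*. Each wire $y$ is the maximum or the minimum of finitely many terms $\alpha y'+w$. Here $y'$ is $t$ or an earlier wire, $\alpha\in\{0,1,2\}$, and $w\in\mathbb Z$. Every term gives a constraint $y\le\alpha y'+w$, and the maximum wires are controlled. We obtain a CLPP by adding constraints for $t$.

Write $y(t)$ for the value of a wire. Write $y^\sigma(t)$ for its value when each maximum is replaced by the term that $\sigma$ selects. The function $y^\sigma$ is nondecreasing and concave, and $y^\sigma\le y$. Say that $\sigma$ is *greedy at $t$* if it selects a largest term at every maximum wire. In that case $y^\sigma(t)=y(t)$ for all wires.

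Induction along the network gives two facts that we use throughout.

- A number $t$ extends to a solution of $S(\sigma)$ exactly when the constraints for $t$ in $S(\sigma)$ hold for the values $y^\sigma(t)$. These values form the greatest extension.
- A stable strategy $\sigma$ is greedy at the $t$-coordinate of $x^\sigma$.

## 3 Folding

Networks are monotone, but they can read the bits of their input and compute with them. This section shows how.

### 3.1 Chains of Folds

A *chain of folds* starts from two wires $u_0,v_0$ and positive constants $c_1,\dots,c_k$, and sets

$$u_i=\max(u_{i-1},v_{i-1})-c_i,\qquad v_i=\min(u_{i-1},v_{i-1})+c_i .$$

The *mean* $\kappa=(u_i+v_i)/2$ does not depend on $i$. Writing $u_i=\kappa+\xi_i$ and $v_i=\kappa-\xi_i$, we have

$$\xi_i=|\xi_{i-1}|-c_i .$$

The *signs* of the chain are those of $\xi_0,\dots,\xi_{k-1}$. The chain is *dyadic with unit $q$* if $c_i=2^{k-i}q$.

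**Lemma 3.1**

1. *Suppose $c_i>c_{i+1}+\dots+c_k$ for all $i$. If $\xi_k=0$, then the signs are nonzero and determine $\xi_0$.*
2. *Let the chain be dyadic with unit $q$. Let $\xi_0=a+s$, where $a$ is an odd multiple of $q$, $|a|<2^kq$, and $|s|<q$. Then the signs are nonzero and depend only on $a/q$. Moreover $|\xi_i|<2^{k-i}q$ for all $i$, and $\xi_k=\pm s$.*
3. *If in addition $k\ge2$ and $a\equiv-q\pmod{4q}$, then $\xi_k=s$.*

**Proof.** For 1, use $|\xi_{i-1}|=c_i+\xi_i$ from $i=k$ downward. This gives $|\xi_i|\le c_{i+1}+\dots+c_k$, hence $\xi_{i-1}\ne0$. It also recovers $\xi_{i-1}$ from its sign and $\xi_i$.

For 2, put $a_0=a$ and $\varepsilon_0=1$, and define $a_i=|a_{i-1}|-c_i$ and $\varepsilon_i=\varepsilon_{i-1}\operatorname{sgn}a_{i-1}$. By induction, for $i<k$ the number $a_i$ is an odd multiple of $q$ with $|a_i|<2^{k-i}q$, and $\xi_i=a_i+\varepsilon_is$ has the sign of $a_i$. In particular $a_{k-1}=\pm q$, so $\xi_k=\pm s$.

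For 3, note that $c_1,\dots,c_{k-2}$ are multiples of $4q$ and $c_{k-1}=2q$. Hence $a_{k-1}\equiv\varepsilon_{k-1}a+2q\equiv\varepsilon_{k-1}q\pmod{4q}$. It follows that $\xi_{k-1}=\varepsilon_{k-1}(q+s)$ and $\xi_k=s$. □

### 3.2 Boolean Circuits on the Signs

Given a chain with mean $\kappa$, call a value *true* if it exceeds $\kappa$, and *false* if it is below $\kappa$. When $\xi_i\ne0$, the wires $u_i$ and $v_i$ carry the bit "$\xi_i>0$" and its negation. Maximum acts on such values as OR, and minimum acts as AND.

Take any Boolean circuit on the signs, and compute each gate together with its negation by De Morgan's laws. This gives a network of linear size, made of binary maxima and minima without additive constants. Whenever all signs are nonzero, it produces every output bit and its negation as true or false values.

## 4 Local Search Is PLS-Complete

This section is devoted to the following result.

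**Theorem 4.1** *Given a CLPP and an admissible strategy, finding a local maximum is PLS-complete. It remains so for systems without unbounded strategies that have either of the following forms.*

- **(a)** *Every constraint is $x\le\alpha y+w$ with $\alpha\in\{0,1,2\}$ and $w\in\mathbb Z$, and only 96 constraints have $\alpha=2$.*
- **(b)** *One constraint has the form $x\le2y$. All others are discounted and have at most two variables on the right.*

Membership in PLS is immediate, because values are computed by linear programming and finite values have polynomial bit length.

For hardness we reduce from the standard PLS-complete problem LocalOpt. Its input consists of Boolean circuits $N:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^m-1\}$, with $n,m\ge1$. A *solution* is a string $p$ with $V(N(p))\le V(p)$.

### 4.1 States and Positions

A *state* is a pair $(p,\ell)$ with integer *level* $0\le\ell\le V(p)$. Its *successor* is

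- $(p,\ell+1)$, if $\ell<V(p)$;
- $(N(p),\ell+1)$, if $\ell=V(p)<V(N(p))$.

In the remaining case the state is *terminal*. The terminal states are exactly the pairs $(p,V(p))$ in which $p$ is a solution.

Put $Z=2^{n+m}$. Read $(p,\ell)$ as a binary number $i<Z$, and call $z=2i+1-Z$ its *code*. The code is an odd integer with $|z|<Z$. The *position* of the state is

$$D\ell+z,$$

where the integer $D\ge12Z$ is fixed below. Distinct states have distinct positions, and passing to the successor increases the position.

### 4.2 Ramps, Checkers, and Advisers

The network consists of 32 *modules*, all with input $t$. Module $r\in\{0,\dots,31\}$ *owns* the states with $\ell\equiv r\pmod{32}$. We now describe module $r$.

**Ramps.** A *ramp* on a wire $y$ is the dyadic chain of $k=m+1$ folds with unit $8D$ that starts from

$$u_0=2y-(r+8)D,\qquad v_0=(r+8)D .$$

Its mean is $y$. Let $b=D\ell$, where $0\le\ell<2^m$ and $\ell\equiv r\pmod{32}$. If $y=b+s$ with $|s|<8D$, then Lemma 3.1(3) applies with $a=(\ell-r-8)D$. It gives $u_k=b+2s$ and $v_k=b$.

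The module has three ramps in series. The first is on $t$, and we name its outputs $R_0=v_k$ and $R_2=u_k$. The second is on $R_2$, and its output $u_k$ is named $R_4$. The third is on $R_4$, and its output $u_k$ is named $R_8$. Call the interval $|t-b|<2D$ a *window* of the module. Inside it,

$$R_i=b+i\,(t-b)\qquad(i=0,2,4,8). \tag{1}$$

The signs of all three ramps are nonzero and constant on a window. Hence a strategy that is greedy on the ramps at one point of a window is greedy on them at every point of that window.

**Checker.** Continue the chain of the first ramp by $n+m$ dyadic folds with unit 1. The combined chain has mean $t$ and $K=k+n+m$ folds, and it satisfies the hypothesis of Lemma 3.1(1). From now on $u_i,v_i,\xi_i$ refer to this chain.

At the position of an owned state we have $\xi_k=z$ and $\xi_K=0$. The first $k$ signs then depend only on $\ell$, and the other signs depend only on $z$.

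Attach a Boolean circuit that accepts exactly the sign vectors arising in this way. It recovers $z$ from the last $n+m$ signs, tests whether $z$ codes an owned state, and compares the first $k$ signs with those required by the level. This circuit has polynomial size and does not depend on $D$. Let $e$ be its output wire, and put

$$g_r=\min(u_K,v_K,e).$$

The *checker* consists of the last $n+m$ folds, the Boolean circuit, and $g_r$. List its wires in order as $y_1,y_2,\dots$, and call them *gates*. Every gate is a binary maximum or a minimum of earlier wires, plus a constant of absolute value at most $Z$. Let $J$ bound the number of gates in each of the 32 checkers, and fix

$$D=(J+12)Z .$$

**Lemma 4.2** *For real $t$, we have $g_r(t)\ge t$ if and only if $t$ is the position of a state owned by module $r$.*

**Proof.** Since $\min(u_K,v_K)=t-|\xi_K|$, the inequality holds exactly when $\xi_K=0$ and the circuit accepts. In that case the signs are those of the position of an owned state. By Lemma 3.1(1), they determine $t$. □

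Let $t'$ be such a position. The *correct input* of a maximum gate is its larger input at $t'$, or the first input in case of a tie. The wires *essential for $t'$* are defined from the output downward:

- $g_r$ is essential;
- all inputs of an essential minimum gate are essential;
- the correct input of an essential maximum gate is essential.

The process stops at ramp wires. Every wire that it reaches through $e$, down to and including the inputs of the Boolean circuit, is true at $t'$. Consequently, *every essential ramp wire other than $R_0$ and $R_2$ is true at $t'$*.

**Adviser.** Start a new dyadic chain of $n+m$ folds with unit 2 from the two wires

$$R_8+5D\quad\text{and}\quad R_4+D .$$

If half their difference equals $2z$ for a code $z$, then the signs of this chain determine $z$. Attach a Boolean circuit that recovers $z$ and behaves as follows. If $z$ codes a state whose successor is owned by module $r$, the circuit computes the position $t'$ of the successor. It then evaluates the checker at $t'$ and reports the correct input of every maximum gate. Otherwise its output is arbitrary. This circuit has polynomial size.

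For each maximum gate $y_j$ we thus obtain two wires $h_j^1,h_j^2$. In the first case, the wire belonging to the correct input is true and the other is false, relative to the mean of the adviser's chain.

**The System.** Replace every maximum gate $y_j=\max(y',y'')+c$ of the checker by

$$\bar y_j=\max\bigl(\min(\bar y',\,h_j^1-jZ),\ \min(\bar y'',\,h_j^2-jZ)\bigr)+c . \tag{2}$$

Here bars denote the wires of the resulting *guided checker*; ramp wires are unchanged. We call the terms $h_j^i-jZ$ *caps*. Only the guided checker belongs to the network. The original checker serves as a reference, and $\bar y_j\le y_j$ by monotonicity.

Finally, make $t$ a controlled variable with the 32 constraints

$$t\le\bar g_r\qquad(r=0,\dots,31).$$

The system is computable in polynomial time. The coefficient 2 occurs once in each ramp, so the system has form (a).

### 4.3 Stability Prepares the Next Switch

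The first lemma below says that the adviser dictates the choices in the checker at the position of a state. The second says that these choices support the position of its successor.

**Lemma 4.3** *Let $t$ be the position of a nonterminal state. Let its successor have position $t'$ and be owned by module $r$. A strategy that is greedy at $t$ selects the correct input at every maximum gate of module $r$ that is essential for $t'$.*

**Proof.** Let the state have level $\ell$ and code $z$, and put $b=D(\ell+1)$. Then $t=b+z-D$, so $t$ and $t'$ both lie in the window around $b$. By (1), the adviser starts from $b+8z-3D$ and $b+4z-3D$. Half their difference is $2z$, and their mean is

$$\kappa=b+6z-3D .$$

At a maximum gate $y_j$, the cap of the correct input is therefore above $\kappa-jZ$, and the other cap is below $\kappa-jZ$.

Every essential ramp wire is at least $\kappa$ at $t$. Indeed, $R_0=b$ and $R_2=b+2z-2D$. The others are true at $t'$, hence true throughout the window, so they exceed $t=b+z-D$. All three numbers are at least $\kappa$ because $D\ge12Z$.

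We show by induction that $\bar y_j(t)\ge\kappa-(j+1)Z$ for every essential gate. By the inductive hypothesis, the essential inputs of gate $j$ are at least $\kappa-jZ$. For a minimum gate the bound follows at once.

For a maximum gate, consider the two minima in (2). The one containing the correct input is at least $\kappa-jZ$. The other is strictly smaller than $\kappa-jZ$ because of its cap. So the bound holds, and a greedy strategy must select the correct input. □

**Lemma 4.4** *Let $t'$ be the position of a state owned by module $r$. Suppose that $\sigma$ is greedy at $t'$ on the ramps of this module, and selects the correct input at every essential maximum gate. Then $\bar g_r^{\,\sigma}(t')\ge t'$, whatever $\sigma$ selects in the adviser.*

**Proof.** Write $t'=b+z'$, where $z'$ is the code. By (1), both starting wires of the adviser are at least $b+D-8Z$. Its fold constants add up to less than $2Z$. So under any selection, every adviser wire is at least $b+D-10Z$. Every cap is then at least

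$$b+D-(J+10)Z=b+2Z>t'+Z .$$

By Lemma 3.1(2), the wires $u_i,v_i$ with $k\le i\le K$ are below $t'+Z$. The caps do not affect them, and by induction the essential ones take their reference values under $\sigma$.

The remaining gates have no additive constants. A second induction shows that each essential one satisfies $\bar y_j^{\,\sigma}(t')\ge\min(y_j(t'),\,t'+Z)$. For the last gate, Lemma 4.2 gives the claim. □

**Proof of Theorem 4.1(a).** In any solution under any strategy, $t\le\bar g_r(t)\le g_r(t)$ for some $r$. By Lemma 4.2, $t$ is the position of a state. In particular no strategy is unbounded.

Conversely, Lemma 4.4 gives, for every state, a strategy under which its position is feasible. We use the one for $(0^n,0)$ as the initial admissible strategy.

Let $\sigma$ be a local maximum, and let $t$ be the position occurring in $x^\sigma$. We claim that its state is terminal. Suppose not, and let the successor have position $t'>t$ and be owned by module $r$.

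The strategy $\sigma$ is stable, hence greedy at $t$. Since $t$ and $t'$ share a window of module $r$, it is greedy at $t'$ on the ramps of that module. By Lemmas 4.3 and 4.4,

$$\bar g_r^{\,\sigma}(t')\ge t' .$$

Let $\sigma'$ select the constraint $t\le\bar g_r$ and agree with $\sigma$ elsewhere. Then $t'$, together with the values $y^\sigma(t')$ of all wires, solves $S(\sigma')$. This solution dominates $x^\sigma$ and has a larger $t$-coordinate. Thus $\sigma'$ has a larger value than $\sigma$ and differs from it by a single switch, a contradiction.

So the state is terminal, and a solution of LocalOpt can be read from $t$. □

### 4.4 One Undiscounted Constraint Suffices

**Proof of Theorem 4.1(b).** We change variables in the system just constructed. Number its wires in order, with $t$ as wire 0. Give the $i$th wire $y$ the scale $\epsilon=4^{-i}$, and put

$$\tilde y=(1-\epsilon)t+\epsilon y .$$

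Consider a network constraint $y\le\alpha y'+w$, and let $\epsilon'$ be the scale of $y'$. The constraint is equivalent to

$$\tilde y\le\gamma\tilde y'+\beta t+\epsilon w,\qquad\text{where }\ \gamma=\alpha\epsilon/\epsilon',\quad\beta=1-\epsilon-\gamma(1-\epsilon').$$

Here $0\le\gamma\le1/2$ and $1/4\le\beta<1$.

Introduce an uncontrolled variable $t^+$ with the constraint $t^+\le2t$, and replace each term $\beta t$ by $(\beta/2)t^+$. Replace each constraint $t\le y$ of the variable $t$ by $t\le\tilde y/2+t^+/4$. The new system has form (b).

Raising $t^+$ to $2t$ preserves feasibility. When $t^+=2t$, every new constraint is equivalent to the old one. The change of variables is injective and order-preserving. So the two systems have the same admissible strategies, and greatest solutions correspond to greatest solutions. By Lemma 2.1(2) and (3), they have the same local maxima and the same optimal strategies. □

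**Remark.** The global optimum in our construction occurs at the largest position, and so reveals $\max_pV(p)$. Its value is a strictly increasing, polynomial-time computable function of that position. Hence the threshold problem for form (a) is NP-hard, and the NP ∩ coNP bounds stated in [5, Theorems 7.1 and 7.8] cannot hold unless NP = coNP. We do not use those theorems.

Their proofs require one strategy of the opponent that is good against all strategies of the controller. Such a strategy need not exist. Let the controller choose between $t\le0$ and $t\le y$, and let $y\le2t-3$ and $y\le1$ be compulsory. The optimum has $t=0$, but deleting either compulsory constraint allows $t>0$. □

## 5 When Every Local Maximum Is Global

If all local maxima are global, then any one of them certifies the optimal value. We now determine the complexity of this case.

Let Exact-CLPP be the following problem. The input is a CLPP and an admissible strategy. The promise is that no strategy is unbounded and every local maximum is optimal. The task is to find an optimal strategy. Let Unique-LocalOpt be LocalOpt with the promise that there is exactly one solution.

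**Theorem 5.1** *Exact-CLPP and Unique-LocalOpt are equivalent under polynomial-time reductions that preserve the promises. This remains true when Exact-CLPP is restricted to form (a), or to form (b), of Theorem 4.1.*

**Proof.** Apply the reduction of Section 4 to an instance with one solution. There is then one terminal state. Every local maximum has $t$ equal to its position and is greedy there. So all local maxima have the same value. An optimal strategy is among them, hence all are optimal. The transformation of Section 4.4 preserves this property.

Conversely, take an instance of Exact-CLPP. For an admissible $\sigma$, let $\sigma^\circ$ select, for each controlled variable, the first constraint satisfied by $x^\sigma$. Call $\sigma$ *canonical* if $\sigma=\sigma^\circ$. By Lemma 2.1(3), all optimal strategies have the same greatest solution. Therefore exactly one of them is canonical, and it equals $\sigma^\circ$ for every optimal $\sigma$.

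Scale, round, and shift the values to positive integers $W(\sigma)$ of polynomial length, preserving their strict order. Encode each strategy by one string. For an admissible $\sigma$, put $V(\sigma)=2W(\sigma)+1$ if $\sigma$ is canonical, and $V(\sigma)=2W(\sigma)$ otherwise. Let $N(\sigma)$ be the result of a profitable single switch if there is one, and $\sigma^\circ$ otherwise. Give all other strings the value 0 and map them to the initial strategy. The only solution is the canonical optimal strategy. □

Several well-known problems are cases of Unique-LocalOpt. In each of them we are given the start of a path, a test for lying on the path, a successor function, and a potential that increases along the path. We have to find the end. Mapping every string off the path to the start, and giving it the lowest value, leaves the end as the only solution.

The promise version of Unique End of Potential Line has this form. The P-matrix Linear Complementarity Problem (LCP) reduces to it, and so does finding the sink of a unique sink orientation given by a circuit [10].

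Sink-of-Verifiable-Line also has this form, once each vertex is paired with its index on the path. Bitansky, Paneth, and Rosen [4] prove that it has no polynomial algorithm, assuming indistinguishability obfuscation and injective one-way functions, both with subexponential security.

**Corollary 5.2** *Restrict Exact-CLPP to form (a) or to form (b). The P-matrix LCP and the sink problem for unique sink orientations reduce to it in polynomial time. Under the assumptions of [4], it has no polynomial algorithm.* □

## 6 When Stability Implies Optimality

In this section we turn to stable strategies. We first show that switching is too slow to find them, and then give a faster method.

### 6.1 Switching Algorithms Are Exponential

The subexponential analysis in [5] needs stability to imply optimality in the subsystems that the algorithm visits. The following theorem shows that the property of the whole system is not enough.

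Recall that a *mixed*, or interior-point, strategy replaces the constraints of each controlled variable by a convex combination of them. Attractive switches are defined as before, and they keep the previous optimal solution feasible.

**Theorem 6.1** *For all $r\ge0$ and $k\ge5$ there is a CLPP with $O((r+1)k)$ variables and $O(k)$-bit data in which every stable pure strategy is optimal, together with an admissible strategy $\sigma_0$ that has the following property.*

*Consider a sequence of admissible mixed strategies from $\sigma_0$ to an optimal strategy. Suppose each step either consists of attractive switches or changes at most $r$ variables. Then the sequence has at least $2^{k-5}$ steps.*

**Proof.** Take $r+1$ copies of the dyadic chain of $k$ folds with unit 1 that starts from $u_0=2t$ and $v_0=0$. Let $t$ be uncontrolled, with the constraint $t\le2^k$ and, for every copy,

$$t\le u_k+2,\qquad t\le v_k+2 .$$

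Here $\xi_0=t$ and $\min(u_k,v_k)=t-|\xi_k|$. For $|t|\le2^k$ we have $|\xi_k|\le1$. For $t<-2^k$ we have $\xi_i=|t|-2^k+2^{k-i}$ for all $i\ge1$.

At a stable strategy, $t=\min(2^k,\ t+2-|\xi_k|)$. So $t=2^k$ or $t=-2^k-1$. In the second case all signs are nonzero, so the strategy remains greedy and feasible at a slightly larger $t$. This is impossible at a greatest solution. Hence a stable strategy is greedy at $t=2^k$, and is optimal.

Now fix a mixed strategy $\lambda$ and one copy. The values $u_i^\lambda(t)$ and $v_i^\lambda(t)$ are concave in $t$. Therefore

$$I=\{t\le 2^k\mid t\le u_k^\lambda(t)+2,\ \ t\le v_k^\lambda(t)+2\}$$

is an interval. We claim that $I\cap[0,2^k]$ has length less than 32.

The sum $u_i^\lambda+v_i^\lambda$ is nonincreasing in $i$, so $u^\lambda_{k-2}+v^\lambda_{k-2}\ge2t-4$ on $I$. Also $u^\lambda_{k-2}\le t+\xi_{k-2}$ and $v^\lambda_{k-2}\le t-\xi_{k-2}$. The concave function $\psi(t)=u^\lambda_{k-2}(t)-t$ thus satisfies

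$$\xi_{k-2}-4\le\psi\le\xi_{k-2}\qquad\text{on } I .$$

Apply Lemma 3.1(3) to the first $k-2$ folds, which have unit 4, and use continuity. Within $[0,2^k]$ we get $\xi_{k-2}=4$ at the multiples of 16, and $\xi_{k-2}=-4$ halfway between them. If $I$ contained two consecutive multiples of 16 in this range, then $\psi$ would be nonnegative at both and at most $-4$ at their midpoint. This contradicts concavity and proves the claim.

Let $\sigma_0$ be greedy at $0$, and let $t_j$ be the value of $t$ in the optimal solution after $j$ steps. By the claim, $0\le t_0<32$.

For each step there is a copy whose new interval $I$ contains both $t_j$ and $t_{j+1}$. For an attractive step, any copy will do. For the other kind, take a copy in which nothing changes. Hence $t_{j+1}<\max(t_j,0)+32$, and $t_j<32(j+1)$. Reaching $t=2^k$ requires $j\ge2^{k-5}$. □

### 6.2 Stable Strategies in Quasipolynomial Time

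*Tarski's problem* asks for a fixed point of a monotone self-map of a grid $\{1,\dots,B\}^d$, given a procedure that evaluates the map.

**Theorem 6.2** *Given a CLPP and an admissible strategy $\sigma_0$, one can find a stable or unbounded strategy, of value at least that of $\sigma_0$, in polynomial time with an oracle for Tarski's problem. The oracle is called on grids of dimension $d$ and side $2^{\mathrm{poly}(L)}$.*

The algorithm shrinks a box whose lower corner is feasible and whose upper corner is mapped *strictly* downward. This strictness will confine the greatest solution of the final strategy to the box.

**Proof.** We may assume that $\sigma_0$ has finite value. Choose an integer $M=2^{\mathrm{poly}(L)}$ with $\|x^\sigma\|_\infty<M$ for all $\sigma$ of finite value. Put

$$\hat F=F\wedge M\mathbf 1,\qquad\hat F_\sigma=F_\sigma\wedge M\mathbf 1,\qquad P_\sigma=\{x\mid x\le\hat F_\sigma(x)\}.$$

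Each nonempty polyhedron $P_\sigma$ has a greatest element $\hat x^\sigma$, as in Lemma 2.1. Choose an integer $H=2^{\mathrm{poly}(L)}$, at least $4d$, such that the following hold in the maximum norm for every $\sigma$.

1. $\hat F$ is $H$-Lipschitz.
2. If $0\le\delta\le1/H$ and $z\le\hat F_\sigma(z)+\delta\mathbf 1$, then $P_\sigma$ has a point within $H\delta$ of $z$.
3. If $\|\hat F(\hat x^\sigma)-\hat x^\sigma\|\le1/H$, then $\hat F(\hat x^\sigma)=\hat x^\sigma$.

Such an $H$ exists by the usual bounds for linear programs. For 2, the least uniform nonnegative relaxation that makes $P_\sigma$ nonempty has polynomial bit length. It is therefore zero if it is at most $1/H$. The distance bound is then the sensitivity theorem [19, Theorem 10.5] with zero objective. For 3, the vector $\hat x^\sigma$ has polynomial bit length.

*The invariant.* We maintain vectors $a\le b$ and a number $0<\eta\le1$ with

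$$a\le\hat F(a),\qquad\hat F(b)+\eta\mathbf 1\le b,\qquad b\in\eta\mathbb Z^d. \tag{3}$$

Initially $a=x^{\sigma_0}$, $b=(M+1)\mathbf 1$, and $\eta=1$.

*One round.* Put $\theta=\eta/H^4$ and

$$G(x)=\theta\lceil\hat F(x)/\theta\rceil+\theta\mathbf 1 .$$

By (3), $G$ is a monotone self-map of the grid $[a,b]\cap\theta\mathbb Z^d$, which contains $b$. Unequal sides can be padded by first projecting onto the grid. The oracle returns a fixed point $z$, and

$$\hat F(z)+\theta\mathbf 1\le z\le\hat F(z)+2\theta\mathbf 1 .$$

Thus $(a,z,\theta)$ satisfies the invariant.

Next choose $\sigma$ with $F_\sigma(z)=F(z)$. By property 2, linear programming finds $z'\in P_\sigma$ within $2H\theta$ of $z$. By property 1,

$$z'\le\hat F(z')\le\hat F(z)+2H^2\theta\mathbf 1\le\hat F(b)+\eta\mathbf 1\le b .$$

Thus $(a\vee z',b,\theta)$ also satisfies the invariant.

Call $\|b-a\|_1$ the *size* of the box $[a,b]$. The sizes of the two new boxes add up to at most $\|b-a\|_1+2dH\theta$. We keep the smaller one, whose size is at most

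$$\tfrac12\|b-a\|_1+\frac1{4H}.$$

After $O(\log(dMH))$ rounds the size is at most $1/H$. All numbers keep polynomial length. Indeed, $\eta$ is divided by $H^4$ in each round, and every coordinate of $a$ comes from $x^{\sigma_0}$ or from one of the points $z'$.

*The final strategy.* Choose $\sigma$ with $F_\sigma(a)=F(a)$. Then $a\in P_\sigma$, and $a\ge x^{\sigma_0}$ gives the bound on the value. If $\sigma$ is unbounded, we are done.

Otherwise $x^\sigma=\hat x^\sigma$ by the choice of $M$. Every $x\in P_\sigma$ with $x\le b$ satisfies

$$x\le\hat F(x)\le\hat F(b)\le b-\eta\mathbf 1 .$$

The segment from $a$ to $x^\sigma$ lies in $P_\sigma$. It therefore never meets the boundary of $\{x\mid x\le b\}$, and so $x^\sigma\le b$. It follows that

$$a\le x^\sigma\le\hat F(x^\sigma)\le b .$$

By property 3, $\hat F(x^\sigma)=x^\sigma$. All coordinates of $x^\sigma$ are below $M$, so $F(x^\sigma)=x^\sigma$, and $\sigma$ is stable. □

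Tarski's problem can be solved with a number of evaluations and other operations quasipolynomial in $d$ and $\log B$ [20]. This gives the following.

**Corollary 6.3** *Given a CLPP and an admissible strategy, a stable or unbounded strategy can be found in time $2^{(\log L)^{O(1)}}$. If every stable strategy of the instance is optimal, this solves the instance. No assumption on subsystems is needed.* □

In particular, finding a stable strategy is not PLS-hard unless all of PLS is solvable in quasipolynomial time.

## 7 Conclusions

We leave three questions open.

1. We have not proved a converse to Theorem 6.2. Does Tarski's problem, for a monotone map given by an arbitrary Boolean circuit, reduce in polynomial time to finding a stable strategy?

2. Theorem 5.1 assumes that local maxima are global in the whole system. What is the complexity if this also holds in every subsystem obtained by deleting options of the controller, with local maxima still defined by profitable switches?

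3. In Theorem 4.1(b), a single constraint is undiscounted. Can the number 96 in Theorem 4.1(a) also be reduced to one?

## References

[1] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[2] E. Batziou, J. Fearnley, A. Hollender, and R. Savani. No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.

[3] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. In *FOCS*, 2015. Also ECCC TR15-001.

[5] H. Björklund, O. Svensson, and S. Vorobyov. Controlled linear programming for infinite games. DIMACS Technical Report 2005-13, 2005.

[6] M. Bodirsky and M. Mamino. Tropically convex constraint satisfaction. arXiv:1506.04184.

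[7] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear equations with min and max operators: computational complexity. In *AAAI*, 2025. arXiv:2412.12228.

[8] X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

[9] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In *ITCS*, 2020. arXiv:1909.03210.

[10] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 114:1–35, 2020.

[11] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*, 2009.

[12] T. M. Gawlitza and D. Monniaux. Improving strategies via SMT solving. In *ESOP*, 2011.

[13] T. M. Gawlitza and H. Seidl. Solving systems of rational equations through strategy iteration. *ACM Transactions on Programming Languages and Systems*, 33(3), Article 11, 2011.

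[14] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37:79–100, 1988.

[15] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19:742–749, 1990.

[16] OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited as described in [1].

[17] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, 61:161–164, 1997.

[18] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20:56–87, 1991.

[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[20] *Tarski fixed points in quasipolynomial time.* arXiv:2612.38252, 2026.

[21] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.
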